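# BEYOND THE SDR APPROXIMATION BOUND FOR ROBUST MULTICAST BEAMFORMING WITH ARBITRARILY MANY INTERFERENCE TEMPERATURE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study max-min-fair multicast beamforming from $N$ antennas to $M$ secondary users with known channels, while protecting $J$ primary users whose channel errors are bounded in norm. Wu, Yue, So and Ma showed that Gaussian randomization attains a fraction $\Omega(1/(MN\log J))$ of the value of the semidefinite relaxation (SDR). We first raise this fraction to $(1-\epsilon)/M$ by deterministic rounding, and show that no rounding can guarantee more than $1/M$. Our main result passes this barrier. For all $N$ and $J$, a randomized polynomial-time algorithm attains a fraction $\Omega(\min\{1,k/(M\ln^{10}k)\})$ of the true optimum, where $k=\ln(16MJ)$. Under the randomized exponential time hypothesis, the resulting worst-case dependence on $M$ is optimal up to a power of $\log\log M$. Running times treat convex programs as exactly solvable.

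*Index Terms*— multicast, robust beamforming, semidefinite relaxation, approximation bounds, plank theorem, $K$-convexity.

## 1. INTRODUCTION

Multicast beamforming lets a base station send one stream to many receivers [1]. In a cognitive radio network, the station must serve its secondary users (SUs) while limiting the interference temperature (IT) at primary users (PUs), whose channels it knows only approximately [2, 3]. The worst-case design is an NP-hard quadratic program with infinitely many constraints. This paper asks what fraction of the optimal signal-to-noise ratio (SNR) can be guaranteed in polynomial time.

The earlier guarantees come from SDR with Gaussian randomization. Without PUs, Luo *et al.* [4] proved a ratio of order $1/M$ and showed that this order is tight for the relaxation. Chang *et al.* [5] treated several multicast groups. With $J$ perfectly known quadratic constraints, the ratio in [6] is of order $1/(M\log J)$. The closest work is that of Wu, Yue, So and Ma [7], who discretized the error balls and obtained $\Omega(1/(MN\log J))$ for the robust problem. We know of no better published guarantee for it.

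We first remove both $N$ and $\log J$ and find the exact constant. The existence part of this result follows quickly from Ball's complex plank theorem [8], and our rounding is a finite version of Ortega-Moreno's proof [9] of that theorem.

Improving on $1/M$ is harder. With many PUs, the usual bound for a Gaussian sample costs a factor $\log J$, which would cancel a logarithmic gain. We therefore optimize the expected cost of a Gaussian perturbation directly. If no cheap perturbation exists, Pisier's $K$-convexity theorem [10] shows that the optimal received signals can be guessed with few random bits. If one exists, two random walks turn it into a beamformer. The resulting bound has $\log(MJ)$ in the numerator.

Spending logarithmically many guesses is an idea familiar from SDP hierarchies [11] and from the approximation of radii of convex bodies [12]. The two walks are in the spirit of [13] and [14].

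Section 2 gives the model, Section 3 proves the bounds, Section 4 examines their tightness, and Section 5 concludes.

*Notation.* Given the SU channels $h_i$, write $x_{[i]}=h_i^Hx$ for a vector and $X_{[i]}=h_i^HXh_i$ for a matrix. We put $\langle b_i\rangle=\frac1M\sum_{i=1}^Mb_i$ and $b_+=\max\{b,0\}$. The circular complex Gaussian law is $\mathcal{CN}(m,X)$. All implied constants are absolute. Running times assume real arithmetic, exact sampling, and exact solution of convex programs together with their multipliers.

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

### 2.1. Problem Formulation

We use the model of [7]. SU $i$ has a known channel $h_i\in\mathbb C^N\setminus\{0\}$, normalized by its noise level. PU $j$ has channel $a_j+f_j$, where $a_j$ is known and $\|f_j\|\le\delta_j$. Given $P>0$, $J\ge1$ and thresholds $\eta_j>0$, the problem is

$$
v^\star=\max_{\|w\|^2\le P}\ \min_i|w_{[i]}|^2\quad\text{s.t.}\quad \max_{\|f_j\|\le\delta_j}|(a_j+f_j)^Hw|^2\le\eta_j,\quad j=1,\dots,J. \tag{1}
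$$

### 2.2. The SDR and a Deterministic Rounding

Replacing $ww^H$ by $W\succeq0$ gives

$$
v_{\rm sdr}=\max_{W\succeq0,\ \operatorname{Tr}W\le P}\ \min_iW_{[i]}\quad\text{s.t.}\quad \max_{\|f_j\|\le\delta_j}(a_j+f_j)^HW(a_j+f_j)\le\eta_j\ \ \forall j. \tag{2}
$$

By the $\mathcal S$-lemma, (2) is a semidefinite program [7]. Clearly $v_{\rm sdr}\ge v^\star>0$. We round its solution as follows.

---

**Algorithm 1** Deterministic Rounding for Problem (2)

1. **Input:** an optimal $W=UU^H$ and $\epsilon\in(0,1)$. Set $u_i=U^Hh_i/\|U^Hh_i\|$ and $x=0$.
2. For $i=1,\dots,M$, add $3^{-i}s\,u_i$ to $x$, where $s=u_i^Hx/|u_i^Hx|$ (or $s=1$ if $u_i^Hx=0$).
3. Rescale $x$ so that $\|x\|^2=M$.
4. If $|u_i^Hx|^2<1-\epsilon$ for some $i$, form $x(\lambda)=x+(\lambda-u_i^Hx)u_i$ for every $\lceil32M/\epsilon^2\rceil$-th root of unity $\lambda$. Replace $x$ by the one maximizing $\prod_l|u_l^Hx(\lambda)|$, and return to Step 3.
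5. **Output:** $\hat w=Ux/\sqrt M$.

---

## 3. APPROXIMATION ACCURACY ANALYSIS

**Theorem 1.** *Algorithm 1 stops after at most $9M^2/\epsilon^2$ updates. Its output is feasible for (1), and*

$$\min_i|\hat w_{[i]}|^2\ge\frac{1-\epsilon}{M}\,v_{\rm sdr}.$$

**Theorem 2.** *Let $k=\ln(16MJ)$. There is a randomized polynomial-time algorithm that, on every instance of (1), returns with probability at least $1/2$ a feasible $w$ with*

$$\min_i|w_{[i]}|^2=\Omega\Big(\min\Big\{1,\frac{k}{M\ln^{10}k}\Big\}\Big)\,v^\star .$$

Theorem 1 uses the same benchmark as [7]. Theorem 2 has to compare with $v^\star$, because $v^\star=v_{\rm sdr}/M$ can occur (Section 4).

### 3.1. Proof of Theorem 1

Let $F(x)=\sum_l\ln|u_l^Hx|^2-\|x\|^2$. On each ray, $F$ is largest where $\|x\|^2=M$. Hence Step 3 never decreases $F$, and $F\le M\ln M-M$.

After Step 2 we have $\|x\|\le1/2$ and $|u_i^Hx|\ge3^{-i}/2$. So after the first rescaling, $F$ is within $M(M+1)\ln3$ of its upper bound.

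In Step 4, let $s=u_i^Hx$ and $p(\lambda)=\prod_{l\ne i}u_l^Hx(\lambda)$, a polynomial of degree less than $M$. For $|\lambda|=1$,

$$F(x(\lambda))-F(x)=\ln|p(\lambda)/p(s)|^2+\big(|s|^2-1-\ln|s|^2\big).$$

The bracket is at least $\epsilon^2/2$. By the maximum modulus principle, $\max_{|\lambda|=1}|p|\ge|p(s)|$. Bernstein's inequality gives $\max|p'|\le M\max|p|$ on the unit circle, so some tested $\lambda$ has $|p(\lambda)|\ge(1-\pi\epsilon^2/32)|p(s)|$. Each update therefore raises $F$ by at least $\epsilon^2/4$, which bounds the number of updates.

Finally, $\hat w\hat w^H\preceq W$. Thus $\|\hat w\|^2\le P$, and $|g^H\hat w|^2\le g^HWg$ for every channel $g$, so all IT constraints hold. Also $|\hat w_{[i]}|^2=W_{[i]}|u_i^Hx|^2/M\ge(1-\epsilon)W_{[i]}/M$. ∎

### 3.2. Proof of Theorem 2

If $k$ is below an absolute constant, Theorem 1 suffices. If $M<k$, maximize $\min_i\operatorname{Re}(\bar s_iw_{[i]})$ over the feasible set for each of the $4^M$ choices of $s_i\in\{\pm1,\pm\mathrm i\}$. This gives the ratio $1/2$ in polynomial time. So assume that $k$ is large and $M\ge k$.

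Let $R^2=\min\{P,\min_j\eta_j/\delta_j^2\}$, with $\eta_j/0=\infty$, and define

$$L(X)=\max\big\{\operatorname{Tr}X/R^2,\ \max_j a_j^HXa_j/\eta_j\big\},\qquad \|x\|_L^2=L(xx^H).$$

The $j$th IT constraint reads $|a_j^Hw|+\delta_j\|w\|\le\sqrt{\eta_j}$. Hence feasible vectors have $\|w\|_L\le1$, and vectors with $\|w\|_L\le1/2$ are feasible.

For $\xi\sim\mathcal{CN}(0,X)$ and $C\succeq0$ with $\operatorname{Tr}(CX)\le1$, diagonalization gives $\mathbb Ee^{\xi^HC\xi/2}\le2$. Jensen's inequality then yields

$$\mathbb E\|\xi\|_L^2\le2\ln(2J+2)\,L(X)\le2kL(X). \tag{3}$$

Theorem 1 locates $v^\star$ within a factor $2M$. By trying $O(\log M)$ common scalings of the $h_i$, we may assume $1\le v^\star\le2$. Fix an optimal $w^\star$, so that $\|w^\star\|_L\le1$ and $|w^\star_{[i]}|\ge1$. Set

$$\ell=\ln k,\quad d=\frac{k}{\ell^4},\quad \tau=\frac{d}{M\ell^2},\quad \theta=\frac{\tau}{\ell^4},\quad t=\frac{\sqrt\theta}{6},\quad r=k^{-3},\quad\mu=k^{-5}.$$

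For $W\succ0$, put $\|x\|_W^2=x^HW^{-1}x$ and $\tilde h_i=h_i/\sqrt{W_{[i]}}$. Since $xx^H\preceq\|x\|_W^2W$,

$$|\tilde h_i^Hx|\le\|x\|_W,\qquad\|x\|_L^2\le L(W)\|x\|_W^2. \tag{4}$$

The following cost is small when $y$ produces nearly the same received signals as some vector of small $L$-norm:

$$\vartheta_W(y)=\min_x\Big\{\|x\|_L^2+k^{20}\big\langle|(y-x)_{[i]}|^2/W_{[i]}\big\rangle\Big\}. \tag{5}$$

It is jointly convex in $(y,W)$, and $\sqrt{\vartheta_W}$ is a seminorm.

The algorithm has three stages. The first finds a center $m$, together with a correction direction $v_i$ for each user that $m$ may fail to serve.

**Lemma 1.** *In polynomial time, with probability $e^{-O(k)}$, one can find $m$ and $W\succ0$ with $W\succeq mm^H$, $L(W)\le2$ and all $W_{[i]}\ge1$, a set $\mathcal A$ of users, and vectors $v_i$ with $h_i^Hv_i=1$ for $i\in\mathcal A$, such that, with $Q=\frac dM\sum_{i\in\mathcal A}v_iv_i^H$:*

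- *(a) $|\tilde h_i^Hm|^2\ge1/2$ and $\tilde h_i^HQ\tilde h_i=O(1)$ for $i\notin\mathcal A$;*
- *(b) $\sum_{i\in\mathcal A}\|v_i\|_W^2\le k^3M$;*
- *(c) $\mathbb E\vartheta_W(\xi)=O(1)$ for $\xi\sim\mathcal{CN}(0,Q)$.*

The second stage moves the center to a point where the corrections interact weakly.

**Lemma 2.** *From these data one can find, in polynomial time and with probability at least $1/2$, a vector $y$, a set $\mathcal S\subseteq\mathcal A$, and weights $\pi_j\ge0$ ($j\in\mathcal S$) of sum at most one, with the following properties. Put $z_j=\tilde h_j^H(m+y)$ and*

$$\|u\|_*^2=\sum_{j\in\mathcal S}\pi_j|\tilde h_j^Hu|^2+\mu\|u\|_W^2 .$$

- *(a) $\vartheta_W(y)=O(1)$;*
- *(b) $\theta\|v_j\|_*^2\le\pi_j(|z_j|^2+r^2)$ for $j\in\mathcal S$;*
- *(c) at most $k^{-14}M$ users outside $\mathcal S$ have $|z_j|<1/2$.*

The third stage corrects users one at a time.

**Lemma 3.** *From the outputs of Lemmas 1 and 2 one can find, in polynomial time and with probability at least $1/2$, a vector $w$ with $\|w\|_L=O(1)$ and $|w_{[i]}|\ge t$ for all $i$.*

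Run the three stages $e^{O(k)}=(MJ)^{O(1)}$ times. Scale each nonzero output to $\|w\|_L=1/2$ and keep the best one. Since $t^2=k/(36M\ell^{10})$, Theorem 2 follows. ∎

### 3.3. Proof of Lemma 1

We need Pisier's bound on the $K$-convexity constant.

**Fact** [10, Ch. 2]. *Let a seminorm $\|\cdot\|'$ on $\mathbb C^N$ be within a factor $D\ge2$ of a Hilbertian seminorm. Let $g\sim\mathcal{CN}(0,I_M)$, and let $x(g)$ be bounded and measurable. Then $V=\mathbb E[x(g)g^H]$ satisfies*

$$\mathbb E\|Vg\|'^2=O(\ln^2D)\,\mathbb E\|x(g)\|'^2 .$$

This complex form follows from the real one by averaging over rotations $g\mapsto e^{\mathrm i\chi}g$.

**Sampling.** Let $\hat{\mathbb E}$ denote the average over $n$ independent copies of $g$. For polynomial $n$, with probability at least $1/2$,

$$\hat{\mathbb E}\vartheta_W(Vg)=\Theta\big(\mathbb E\vartheta_W(Vg)\big) \tag{6}$$

for all $V\in\mathbb C^{N\times M}$ and all $W$ with $L(W)\le2$ and $W_{[i]}\ge1$.

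Indeed, a squared Gaussian seminorm divided by its mean has an exponential tail with absolute constants. For fixed $W$, apply Bernstein's concentration inequality on a net of the unit sphere of $V\mapsto(\mathbb E\vartheta_W(Vg))^{1/2}$ [15]. This gives (6) for all $V$, with failure probability $e^{O(MN)-\Omega(n)}$. Rounding each $W_{[i]}\in[1,2R^2\|h_i\|^2]$ to a power of two changes $\vartheta_W$ by a factor of at most two. Only exponentially many cases remain, so a union bound proves the claim. We condition on (6).

**The iteration.** Maintain predictions $c_i\in\mathbb C$ and confidences $\omega_i\in[0,1]$, all initially zero. The analysis uses the potential

$$\Psi=\big\langle8\omega_i|w^\star_{[i]}-c_i|^2+(1-\omega_i)^2\big\rangle ,$$

which is nonnegative and starts at $1$.

Choose $\epsilon_0>0$ with $L(\epsilon_0I)\le1$ and $\epsilon_0\|h_i\|^2\le1/16$ for all $i$. Let

$$\mathcal P=\{(m,W):\ W\succeq mm^H,\ W\succeq\epsilon_0I,\ L(W)\le2,\ W_{[i]}\ge1\ \forall i\}.$$

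This compact convex set contains $(w^\star,W^\star)$, where $W^\star=w^\star w^{\star H}+\epsilon_0I$.

Let $\mathcal I=\{i:\omega_i\le1/2\}$ and $V=\sqrt{d/M}\,[v_1,\dots,v_M]$. Define $X_i=W_{[i]}-2\operatorname{Re}(\bar c_im_{[i]})+|c_i|^2$ and

$$
\begin{aligned}
\Phi={}&\big\langle\mathbf 1_{i\notin\mathcal I}\,(8X_i+8(VV^H)_{[i]}-3)_+\big\rangle+\big\langle\mathbf 1_{i\in\mathcal I}\,(1-\operatorname{Re}h_i^Hv_i)_+\big\rangle\\
&+\tfrac1d\hat{\mathbb E}\vartheta_W(Vg)+\tfrac1{dk^3}\operatorname{Tr}(V^HW^{-1}V).
\end{aligned}
$$

Each iteration minimizes the convex function $\Phi-\frac1d\langle\ln W_{[i]}\rangle$ over $(m,W)\in\mathcal P$ and all $V$. A superscript $\circ$ denotes values at the minimizer.

**Stopping.** If $\Phi^\circ\le3/d$, output $(m,W)=(m^\circ,W^\circ)$ and sort the users into three groups.

1. Users $i\notin\mathcal I$ with $X_i^\circ+(V^\circ V^{\circ H})_{[i]}\le1/2$ form the complement of $\mathcal A$.
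2. Users $i\in\mathcal I$ with $\operatorname{Re}h_i^Hv_i^\circ\ge1/2$ receive $v_i=v_i^\circ/(h_i^Hv_i^\circ)$.
3. The other users, at most $6M/d$ in number, receive $v_i=Wh_i/W_{[i]}$, for which $\|v_i\|_W\le1$.

The second group contributes $Q_1\preceq4V^\circ V^{\circ H}$ to $Q$. The third contributes $Q_2$ with $\operatorname{Tr}(W^{-1}Q_2)\le6$, so $Q_2\preceq6W$. In the first group, $W_{[i]}-|m_{[i]}|^2\le X_i^\circ\le1/2$. These facts give (a).

The last term of $\Phi$ gives (b). For (c), use the third term of $\Phi$ and (6) for $Q_1$, and use (4) for $Q_2$. Here we use that the Gaussian mean of a convex function increases with the covariance.

**Optimality conditions.** Suppose now that $\Phi^\circ>3/d$. Let $\beta_i,\alpha_i\in[0,1]$ be the multipliers of the first and second families of positive parts, set to zero where the term is absent. Replacing each positive part by its multiplier times its argument preserves the minimizer and the minimum.

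Put $\bar\alpha=\langle\alpha_i\rangle$ and $Z=V^{\circ H}(W^\circ)^{-1}$. Let $A$ have rows $\alpha_ih_i^H/\sqrt{dM}$, so that $\operatorname{Tr}(AV)=\langle\alpha_ih_i^Hv_i\rangle$. Define

$$q(V)=8\langle\beta_i(VV^H)_{[i]}\rangle+\tfrac1d\hat{\mathbb E}\vartheta_{W^\circ}(Vg),\qquad T=q(V^\circ)+\tfrac1{dk^3}\operatorname{Tr}(ZV^\circ).$$

Optimality under scaling of $V^\circ$ gives $\operatorname{Re}\operatorname{Tr}(AV^\circ)=2T$. Hence

$$\Phi^\circ=\langle\beta_i(8X_i^\circ-3)\rangle+\bar\alpha-T. \tag{7}$$

The first term on the right is at most $\Phi^\circ$, so $T\le\bar\alpha$.

Next move $(m^\circ,W^\circ)$ a fraction $s$ toward $(w^\star,W^\star)$, keeping $V^\circ$ fixed. This multiplies $\vartheta_W$ by at most $1/(1-s)$. Let $X_i^\star$ be the value of $X_i$ at $(w^\star,W^\star)$. Letting $s\downarrow0$ gives

$$0\le8\langle\beta_i(X_i^\star-X_i^\circ)\rangle+T-\frac{\|Zw^\star\|^2}{dk^3}+\frac1d\Big(1-\big\langle|w^\star_{[i]}|^2/W^\circ_{[i]}\big\rangle\Big). \tag{8}$$

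The algorithm tosses a fair coin to guess which of the following two cases holds. It aborts if the chosen update is undefined.

**Case 1: $\langle\beta_i(8X_i^\star-2)\rangle\ge1/d$.** Replace $\omega_i$ by $\omega_i-\beta_i/2$. Since $\omega_i>1/2$ whenever $\beta_i>0$, the $i$th term of $\Psi$ falls by at least

$$\tfrac{\beta_i}2\big(8|w^\star_{[i]}-c_i|^2-\tfrac32\big)\ge\tfrac{\beta_i}2(8X_i^\star-2).$$

Thus $\Psi$ falls by at least $1/(2d)$.

**Case 2: $\langle\beta_i(8X_i^\star-2)\rangle<1/d$.** Adding (7) and (8) gives

$$\frac1d+\langle\beta_i\rangle+\frac{\|Zw^\star\|^2}{dk^3}+\frac1d\big\langle|w^\star_{[i]}|^2/W^\circ_{[i]}\big\rangle\le\bar\alpha\le1. \tag{9}$$

Together with the case assumption, this places $w^\star$ in the known convex set

$$\mathcal K=\big\{x:\ \|x\|_L\le1,\ \langle\beta_i|x_{[i]}-c_i|^2\rangle\le\bar\alpha,\ \langle|x_{[i]}|^2/W^\circ_{[i]}\rangle\le d\big\}.$$

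Put $A_1=A-\frac2{dk^3}Z$. By (9), $\|(A-A_1)w^\star\|\le2\bar\alpha k^{-3/2}$. We show that $A_1\mathcal K$ has small Gaussian width, and then use this to estimate $Aw^\star$.

*Width.* Define the seminorm

$$\|y\|'^2=\vartheta_{W^\circ}(y)+\langle\beta_i|y_{[i]}|^2\rangle/\bar\alpha+\langle|y_{[i]}|^2/W^\circ_{[i]}\rangle/d .$$

The last two terms are Hilbertian, and the first is at most $k^{21}$ times the third. So the Fact applies with $\ln D=O(\ell)$. Moreover, $\|x-w^\star\|'^2\le12$ on $\mathcal K$.

Since $\sqrt q$ is a seminorm, optimality of $V^\circ$ gives, for every $V$,

$$\operatorname{Re}\operatorname{Tr}(A_1V)\le2\sqrt{q(V^\circ)q(V)}=O(\bar\alpha)\,\big(\mathbb E\|Vg\|'^2\big)^{1/2}.$$

The last step uses (6), $q(V^\circ)\le\bar\alpha$ and $1/d\le\bar\alpha$. Let $x(g)$ maximize $\operatorname{Re}g^HA_1x$ over $\mathcal K$, and take $V=\mathbb E[(x(g)-w^\star)g^H]$. The Fact yields an absolute constant $C_1\ge1$ with

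$$\mathbb E\max_{x\in\mathcal K}\operatorname{Re}g^HA_1(x-w^\star)\le\Gamma:=C_1\bar\alpha\ell. \tag{10}$$

The maximum is nonnegative, and (10) implies $\|A_1(x-w^\star)\|\le4\Gamma$ on $\mathcal K$.

*Estimation.* Suppose we hold $x\in\mathcal K$ with $\|A_1(x-w^\star)\|\le s$. Let $\sigma=s^2/(8\Gamma)$, draw $y\sim\mathcal{CN}(A_1x,\sigma^2I)$, and let $A_1x'$ be the projection of $y$ onto $A_1\mathcal K$.

If instead $y$ were $A_1w^\star+\sigma g$, the projection inequality would give

$$\|A_1(x'-w^\star)\|^2\le\sigma\operatorname{Re}g^HA_1(x'-w^\star).$$

By (10) and Markov's inequality, the error would then be at most $s/2$ with probability at least $1/2$. The likelihood ratio of the two laws of $y$ has second moment at most $e^{2s^2/\sigma^2}$. By Cauchy–Schwarz, the actual draw therefore halves the error bound with probability at least $\frac14e^{-128\Gamma^2/s^2}$.

Starting from $s=4\Gamma$, we reach any accuracy $s_0\le\Gamma$ with probability $e^{-O(\Gamma^2/s_0^2)}$.

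*Update.* There is a level $\alpha_0\in(0,1]$ such that $\mathcal T=\{i:\alpha_i\ge\alpha_0\}$ and $\varphi=|\mathcal T|/M$ satisfy $\alpha_0\varphi\ge\bar\alpha/(4\ell)$. Otherwise, integrating over the levels would give $\bar\alpha<\bar\alpha/2+\frac{\bar\alpha}{4\ell}\ln(2/\bar\alpha)\le\bar\alpha$. In particular, $\varphi\ge1/(4\ell d)$.

Take $s_0=\bar\alpha/(50\ell\sqrt{d\varphi})$, which lies between $2\bar\alpha k^{-3/2}$ and $\Gamma$. With probability $e^{-O(d\ell^4\varphi)}$ we obtain $x$ with $\|A_1x-Aw^\star\|\le2s_0$. Then $b_i=\sqrt{dM}\,(A_1x)_i/\alpha_i$ satisfies

$$\frac1{|\mathcal T|}\sum_{i\in\mathcal T}|w^\star_{[i]}-b_i|^2\le\frac{4ds_0^2}{\alpha_0^2\varphi}\le\frac1{32}.$$

For $i\in\mathcal T\subseteq\mathcal I$, replace $c_i$ by $(\omega_ic_i+b_i/2)/(\omega_i+1/2)$ and $\omega_i$ by $\omega_i+1/2$. By convexity, the $i$th term of $\Psi$ changes by at most $4|w^\star_{[i]}-b_i|^2-1/4$. Thus $\Psi$ falls by at least $\varphi/8$.

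**Conclusion.** In either case there is $\gamma\ge1/(32\ell d)$ such that $\Psi$ falls by at least $\gamma$ with conditional probability $e^{-O(d\ell^4\gamma)}$. Along a run of such successes, the amounts $\gamma$ sum to at most one. Hence the iteration stops within $32\ell d+1$ rounds with probability $e^{-O(d\ell^4)}=e^{-O(k)}$. ∎

### 3.4. Proof of Lemma 2

Let $G_l=v_lv_l^H+\mu\|v_l\|_W^2W$ for $l\in\mathcal A$. Start with $y=0$, $\mathcal S=\mathcal A$ and clocks $\tau_l=0$. Repeat the following steps while $\mathcal S$ is nonempty.

1. Form the positive matrix $B_{jl}=\tilde h_j^HG_l\tilde h_j/(|z_j|^2+r^2)$, $j,l\in\mathcal S$. Stop if its Perron eigenvalue $\lambda$ is at most $1/\theta$.
2. Take the right Perron vector $\rho$, scaled so that $\max_j\lambda\rho_j=1$. Add a $\mathcal{CN}(0,\sum_l\rho_lG_l)$ sample to $y$, and add $\rho_l$ to $\tau_l$.
3. Remove from $\mathcal S$ every $j$ with $\tau_j\ge\tau/2$ or $|z_j|>k^3$.

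Since $\rho_l<\theta$, no clock exceeds $\tau$. By Lemma 1(b) and (4), the total conditional variance added to any $z_j$ is at most $k^4$.

**The clocks rarely expire.** Let $\psi(z)=(1+\ln(1+|z|^2/r^2))^2$. This is a concave function of $|z|^2$, and differentiation gives $\partial\bar\partial\psi\ge2/(|z|^2+r^2)$. For scalar $g\sim\mathcal{CN}(0,1)$, the heat equation and Jensen's inequality give

$$\mathbb E\psi(z+\sigma g)-\psi(z)=\int_0^{\sigma^2}\mathbb E\,\partial\bar\partial\psi(z+\sqrt s\,g)\,ds\ge\frac{2\sigma^2}{|z|^2+r^2+\sigma^2}.$$

For $j\in\mathcal S$, the increment of $z_j$ has variance $\lambda\rho_j(|z_j|^2+r^2)$. So $\psi(z_j)$ gains at least $\lambda\rho_j\ge\rho_j/\theta$ in expectation.

Start from any state with $j\in\mathcal S$, and follow $z_j$ until $j$ is removed or the walk stops. At every finite horizon, $\mathbb E|z_j|^2\le k^6+k^4$, so $\mathbb E\psi(z_j)=O(\ell^2)$ by concavity. The expected sum of all future values of $\lambda\rho_j$ is therefore $O(\ell^2)$.

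This has two consequences. First, the walk takes $O(M\ell^2)$ steps in expectation. Second, from any state, $\tau_j$ grows by a further $C\theta\ell^2$ with probability at most $1/2$, for an absolute constant $C$. Clock increments are at most $\theta$ and $\tau=\theta\ell^4$, so iterating gives $\Pr(\tau_j\ge\tau/2)=e^{-\Omega(\ell^2)}$.

**Comparison with a Gaussian.** For the analysis, add to the final $y$ a fresh $\mathcal{CN}(0,\sum_l(\tau-\tau_l)G_l)$ sample, and call the result $\zeta$. For every vector $b$, the process

$$\exp\Big(\mathrm i\operatorname{Re}b^Hy+\tfrac14\sum_l\tau_lb^HG_lb\Big)$$

is a bounded martingale. Hence $\zeta$ is exactly a centered circular Gaussian vector, with covariance

$$\tau\sum_lG_l\preceq Q/\ell^2+W/k.$$

At each time, $y$ is the conditional mean of $\zeta$. Jensen's inequality, Lemma 1(c) and (3) give $\mathbb E\vartheta_W(y)\le\mathbb E\vartheta_W(\zeta)=O(1)$.

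Let $\sigma_j^2$ be the variance of $\tilde h_j^H\zeta$. Doob's inequality shows that $|\tilde h_j^Hy|$ ever exceeds $s$ with probability at most $2e^{-s^2/(2\sigma_j^2)}$. Since $\sigma_j^2\le k^4$ and $|\tilde h_j^Hm|\le1$, removal through $|z_j|>k^3$ has probability $e^{-\Omega(k^2)}$. For $j\notin\mathcal A$, Lemma 1(a) gives $\sigma_j^2=O(\ell^{-2})$ and hence $\Pr(|z_j|<1/2)=e^{-\Omega(\ell^2)}$.

By Markov's inequality, (a), (c) and a polynomial bound on the number of steps hold together with probability at least $1/2$.

**The weights.** If the final $\mathcal S$ is nonempty, let $p$ be the left Perron vector of the final $B$. Choose $\pi_j\propto p_j/(|z_j|^2+r^2)$ with sum one. The eigenvalue equation reads

$$\|v_l\|_*^2=\lambda\pi_l(|z_l|^2+r^2).$$

Since $\lambda\le1/\theta$, this proves (b). ∎

### 3.5. Proof of Lemma 3

Let $x$ attain the minimum in (5) for $y$. By Lemma 2(a), $\|x\|_L=O(1)$, and all but $O(k^{-14}M)$ users satisfy $|\tilde h_j^H(x-y)|\le r/2$.

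Among the users satisfying this inequality, let $\mathcal S'$ consist of those in $\mathcal S$, and let $\mathcal F$ consist of the others with $|z_j|\ge1/2$. Let $\mathcal E$ contain all users outside $\mathcal S'\cup\mathcal F$, so that $|\mathcal E|=O(k^{-14}M)$. For $j\in\mathcal E$, set $v_j=Wh_j/W_{[j]}$. Then $\|v_j\|_*^2\le2$.

**Starting point.** Draw $\xi\sim\mathcal{CN}(0,(r/k)^2W)$, and put

$$w_0=m+x+\xi,\qquad z_j'=\tilde h_j^Hw_0,\qquad D_j=\ln(1+r^2/|z_j'|^2).$$

The density of $z'_j$ is at most $k^2/(\pi r^2)$. Hence $\mathbb E(r/|z_j'|)\le3k$, and $\mathbb ED_j=O(\ell)$ by Jensen's inequality. By (3), Gaussian tails and Markov's inequality, the following hold together with probability at least $0.9$:

- $\|w_0\|_L=O(1)$, and $|\tilde h_j^H\xi|\le r/2$ for all $j$;
- $\sum_{\mathcal S}\pi_jD_j=O(\ell)$, $\ \sum_{\mathcal E}D_j=O(\ell|\mathcal E|)$ and $\sum_jD_j=O(\ell M)$.

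Fix such a $w_0$. For $j\in\mathcal S'$ we have $|z_j-z_j'|\le r$, so Lemma 2(b) gives

$$\theta\|v_j\|_*^2\le3\pi_j(|z_j'|^2+r^2). \tag{11}$$

**The walk.** Start at $u=0$. While some $j\in\mathcal S'\cup\mathcal E$ has $|(w_0+u)_{[j]}|<t$, add $2te^{\mathrm i\chi}v_j$ to $u$, with $\chi$ uniform on $[0,2\pi)$. Fix a finite horizon, and let $n_j$ count the steps made for user $j$.

Jensen's formula states that $\mathbb E\ln|a+be^{\mathrm i\chi}|=\ln\max\{|a|,|b|\}$. Thus no step lowers $\ln|(w_0+u)_{[j]}|^2$ in expectation, and a step for $j$ raises it by at least $\ln4$. Since $\mathbb Eu=0$, concavity of the logarithm gives

$$\ln4\cdot\mathbb En_j\le\ln\Big(1+\frac{\mathbb E|\tilde h_j^Hu|^2}{|z_j'|^2}\Big)\le D_j+\frac{\mathbb E|\tilde h_j^Hu|^2}{|z_j'|^2+r^2}. \tag{12}$$

The increments of $u$ are orthogonal, so

$$\mathbb E\|u\|_*^2=4t^2\sum_j\|v_j\|_*^2\,\mathbb En_j\le3t^2\sum_{j\in\mathcal S'\cup\mathcal E}\|v_j\|_*^2\Big(D_j+\frac{\mathbb E|\tilde h_j^Hu|^2}{|z_j'|^2+r^2}\Big).$$

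By (11), $t^2=\theta/36$ and $|z_j'|^2D_j\le r^2$, the users in $\mathcal S'$ contribute at most

$$\tfrac14\sum_{j\in\mathcal S'}\pi_j\big(r^2(1+D_j)+\mathbb E|\tilde h_j^Hu|^2\big)\le O(r^2\ell)+\tfrac14\mathbb E\|u\|_*^2 .$$

Since $t^2|\mathcal E|=O(k^{-13})$ and $|\tilde h_j^Hu|^2/r^2\le k^{11}\|u\|_*^2$, the users in $\mathcal E$ contribute $O(k^{-13}\ell)+O(k^{-2})\,\mathbb E\|u\|_*^2$.

Rearranging gives $\mathbb E\|u\|_*^2=O(r^2\ell)$, and hence $\mathbb E\|u\|_W^2=O(\ell/k)$, uniformly in the horizon. By (12), the expected number of steps is $O(Mk^6)$. So with probability at least $0.9$, the walk ends in polynomial time with $\|u\|_W\le1/8$.

Take $w=w_0+u$, which has $\|w\|_L=O(1)$ by (4). Users in $\mathcal S'\cup\mathcal E$ have $|w_{[j]}|\ge t$ because the walk has ended. Users in $\mathcal F$ have $|w_{[j]}|\ge|\tilde h_j^Hw|\ge1/2-r-1/8\ge t$, since $M\ge k$. ∎

## 4. WORST-CASE EXAMPLES

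We report no simulations. Two elementary constructions show how little room the bounds leave.

**Theorem 1 is sharp.** Take $N=M+1$, $h_i=e_i$, $P=M$, $J=1$ and $\delta_1=\eta_1=1$. Let $a_1$ be any multiple of $e_{M+1}$. The matrix $\operatorname{diag}(I_M,0)$ is optimal for (2), with value $1$. Every feasible beamformer has $\|w\|\le1$, so $v^\star=v_{\rm sdr}/M$.

On this instance, a rescaled Gaussian sample has value at most $\min_{i\le M}|\xi_i|^2/\|\xi\|^2$. This exceeds $s/M$ with probability $(1-s)^{M-1}$ for $s\in[0,1]$. Polynomially many samples thus achieve only $O(\log M/(MN))$ with high probability, so removing $N$ does require a different rounding.

**Theorem 2 is nearly optimal in $M$.** The randomized exponential time hypothesis implies that, for some $c_0>0$, 3-SAT with $n$ variables and clauses in total has no randomized $2^{c_0n}$-time algorithm [16]. Under this hypothesis, no polynomial-time algorithm for (1) has ratio $\omega(\log M/M)$, even when $J\le M$.

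To see this, give each variable a coordinate $w_l$, add a coordinate $w_0$, and use IT constraints to bound every modulus by $1$. Take $P=n+1$. Each variable defines the linear form $F=w_l$, with allowed values $\pm1$. Each clause defines the signed sum $F$ of its three literals, with allowed values $-1,1,3$. For $\gamma\le1/10$, give each form two families of users:

- users receiving $F-\zeta w_0$, for the points $\zeta$ of a $\gamma$-net of $\{|\zeta|\le4\}$ at distance at least $1/10$ from the allowed values;
- users receiving $w_0-\zeta F$, for $\zeta$ in a $\gamma$-net of $\{|\zeta|\le1/4\}$ that contains $0$.

With grid nets, $M=\Theta(n/\gamma^2)$. A satisfying assignment, with $w_0=1$, gives $v^\star\ge1/100$.

Suppose the formula is unsatisfiable. Then either $w_0=0$, or some $F/w_0$ is at distance at least $1/5$ from its allowed values, since otherwise rounding would satisfy every clause. In both cases some user receives modulus at most $3\gamma$, so $v^\star=O(n/M)$.

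With $\gamma=2^{-cn}$, a ratio $\omega(\log M/M)$ would separate the two cases in time $2^{O(cn)}$ for every fixed $c>0$. This contradicts the hypothesis.

## 5. CONCLUSIONS

For robust multicast beamforming with norm-bounded PU channel errors, the worst-case SDR gap is exactly $M$, and deterministic rounding comes within any factor $1-\epsilon$ of the ratio $1/M$. A polynomial-time algorithm can gain a further nearly logarithmic factor, for any numbers of antennas and PUs. This second result is asymptotic, and we make no claim that its algorithm is practical. Whether the factor $\ln^{10}k$ can be removed remains open.
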